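\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\BE}{\mathrm{BE}\bigl(\hat D_{\alpha_1,n};\hat D_{\alpha_2,n}\bigr)}

\begin{document}

\title{On a Short Proof of the Bahadur Efficiency Theorem for Power Divergence Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short and self-contained proof is given of the theorem of Harremo\"es and Vajda on power divergence statistics with a growing number of cells. The theorem evaluates the mutual Bahadur efficiencies of the orders $0<\alpha\le1$, and shows that every order $\alpha>1$ is infinitely less efficient than every smaller positive order. Consistency is obtained for all orders at once from the triangle inequality. Each error probability is enclosed between the probability of one explicit event and a tail probability of the information divergence statistic, so that no information diagrams are needed. The argument also removes a factor $\ln n$ from both growth conditions and admits non-uniform hypotheses for $\alpha>1$.
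\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{model} of a random source is commonly tested by sorting $n$ independent observations into $k$ cells and comparing the counts $X_{n1},\dots,X_{nk}$ with their predicted values. Write $P_n=(p_{nj})$ for the true cell probabilities, $Q_n=(q_{nj})$ for the predicted ones and $\hat P_n=(X_{nj}/n)$ for the empirical ones. The hypothesis $\Hyp:P_n=Q_n$ is rejected for large values of a \emph{power divergence statistic} $\hat D_{\alpha,n}=D_\alpha(\hat P_n,Q_n)$ of order $\alpha>0$. Here $Q$ has positive coordinates and
\begin{equation}
D_\alpha(P,Q)=\sum_{j=1}^k q_j\,\phi_\alpha\Bigl(\frac{p_j}{q_j}\Bigr),\label{div}
\end{equation}
with $\phi_1(t)=t\ln t-t+1$ and
\[
\phi_\alpha(t)=\frac{t^\alpha-\alpha(t-1)-1}{\alpha(\alpha-1)}\quad\text{for }\alpha\ne1 .
\]
For all orders $\phi_\alpha(1)=\phi_\alpha'(1)=0$ and $\phi_\alpha''(t)=t^{\alpha-2}$. Thus $\phi_\alpha$ is nonnegative, and it increases strictly on $[1,\infty[$. For $\alpha=1$ and $\alpha=2$, the quantity $2n\hat D_{\alpha,n}$ is the likelihood ratio statistic and Pearson's statistic, respectively.

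The R\'enyi divergence of order $\alpha\neq1$ is the nonnegative quantity
\begin{align}
D_\alpha(P\Vert Q)&=\frac{1}{\alpha-1}\ln\sum_{j=1}^k p_j^\alpha q_j^{1-\alpha}\nonumber\\
&=\frac{\ln\bigl(1+\alpha(\alpha-1)D_\alpha(P,Q)\bigr)}{\alpha-1},\label{renyi}
\end{align}
and $D_1(P\Vert Q)=D_1(P,Q)$ is the information divergence. Concavity of the logarithm gives $(\alpha-1)D_1(P,Q)\le\ln\sum p_j^\alpha q_j^{1-\alpha}$. Hence for $\alpha\le1\le\beta$
\begin{equation}
D_\alpha(P\Vert Q)\le D_1(P,Q)\le D_\beta(P\Vert Q).\label{jensen}
\end{equation}

Which order is preferable when $k$ grows with $n$? Quine and Robinson \cite{QR} showed that $\alpha=1$ is better than $\alpha=2$ in the Bahadur sense. Beirlant et al.\ \cite{BDGV} studied the large deviations of some further divergences. For uniform hypotheses, Harremo\"es and Vajda treated all orders $\alpha\ge1$ by means of information diagrams \cite{HV08}, and the orders $\alpha\le1$ in \cite{HV08b}. Their general result is \cite[Theorem 13]{HV10}. Its proof combines a consistency theorem, established separately in four ranges of $\alpha$, with a large deviation result imported from \cite{HV08}.

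The present paper proves that result, including both ingredients, from first principles (Theorem~\ref{main}). Two observations make the proof short. First, a suitable root of $D_\alpha$ is the norm of a vector whose coordinates depend uniformly continuously on $\sqrt{p_j/q_j}$. This settles consistency for all orders together. Second, a bound on $D_1$ bounds every ratio $p_j/q_j$, and on the resulting range $\phi_\alpha$ is dominated by a multiple of $\phi_1$. This comparison already gives the exact error exponent for $\alpha>1$. The origins of the tools are listed in the Appendix.

\section{Basic model}

The assumptions and definitions are those of \cite{HV10}. The vector of counts is multinomial with parameters $n$ and $P_n$.

\paragraph*{Convention} Limits refer to $n\to\infty$ unless another variable is named, and $a_n\sim b_n$ means $a_n/b_n\to1$. We take $k\ge2$ and omit the index $n$ from coordinates. The smallest and largest coordinates of $Q_n$ are $q_{\min}$ and $q_{\max}$.

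\medskip
\noindent\textbf{A1:} $k=k_n\le n$ increases to infinity.

\noindent\textbf{A2:} $q_{\max}\to0$, and $q_{\min}>\varrho/k$ for a constant $\varrho>0$.

\noindent\textbf{A3}$\alpha$\textbf{:} Under the alternative, $D_\alpha(P_n,Q_n)\to\Delta_\alpha\in\,]0,\infty[$.
\medskip

These three assumptions together are called \textbf{A}$(\alpha)$, and \textbf{A}$(\alpha_1,\alpha_2)$ means that they hold for both orders.

\begin{definition}
The statistic $\hat D_{\alpha,n}$ is \emph{consistent} if it tends in probability to $\Delta_\alpha$ under the alternative and to $0$ under $\Hyp$. It is \emph{strongly consistent} if in addition $\E[\hat D_{\alpha,n}\mid\Hyp]\to0$.
\end{definition}

The error function of the statistic is
\[
\err_{\alpha,n}(x)=\Prob\bigl(\hat D_{\alpha,n}>x\mid\Hyp\bigr),\qquad x\in I_\alpha .
\]
Here $I_\alpha=\,]0,\infty[$ for $\alpha\ge1$. For $\alpha<1$ the divergence is always less than $1/(\alpha(1-\alpha))$, so we take $I_\alpha=\,]0,1/(\alpha(1-\alpha))[$.

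\begin{definition}
A continuous $g_\alpha:I_\alpha\to\,]0,\infty[$ is the \emph{Bahadur function} generated by a sequence $c_\alpha(n)$ if
\begin{equation}
-\frac{c_\alpha(n)}{n}\ln\err_{\alpha,n}(x)\longrightarrow g_\alpha(x)\quad\text{for all }x\in I_\alpha.\label{bah}
\end{equation}
\end{definition}

Since $\err_{\alpha,n}$ is monotone and $g_\alpha$ is continuous, (\ref{bah}) remains true with $\err_{\alpha,n}(x+\varepsilon_n)$ on the left whenever $\varepsilon_n\to0$. In the terminology of \cite{HV10}, every Bahadur function is therefore \emph{strongly Bahadur}.

\begin{definition}
Under \textbf{A}$(\alpha_1,\alpha_2)$, let both statistics be consistent and have Bahadur functions, and put $\gamma=g_{\alpha_1}(\Delta_{\alpha_1})/g_{\alpha_2}(\Delta_{\alpha_2})$. Sample sizes $m_n\to\infty$ are \emph{matching} if they equalize the two error exponents, that is, if
\begin{equation}
\frac{m_n}{c_{\alpha_2}(m_n)}\sim\gamma\,\frac{n}{c_{\alpha_1}(n)}.\label{match}
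\end{equation}
The \emph{Bahadur efficiency} is
\begin{equation}
\BE=\gamma\lim_{n\to\infty}\frac{c_{\alpha_2}(m_n)}{c_{\alpha_1}(n)},\label{BE}
\end{equation}
where $m_n$ is a matching sequence for which the limit exists in $[0,\infty]$. It is an efficiency \emph{in the strong sense} if both statistics are strongly consistent.
\end{definition}

By (\ref{match}), the efficiency is the limit of $m_n/n$.

\section{Consistency}

On the square root scale, a binomial count has fluctuations of bounded size whatever its parameters are.

\begin{lemma}\label{root}
For every $r>0$ there is $K_r<\infty$ such that every binomial variable $X$, with mean $\mu$, satisfies
\[
\E\bigl|\sqrt X-\sqrt\mu\bigr|^r\le K_r .
\]
\end{lemma}

\begin{IEEEproof}
We may assume $\mu>0$. For $s>0$ we have $\E s^X\le e^{\mu(s-1)}$ and $s\ln s\ge s-1$. By Markov's inequality, $\Prob(X\ge s^2\mu)$ for $s>1$ and $\Prob(X\le s^2\mu)$ for $s<1$ are thus at most
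\[
e^{\mu(s-1-s^2\ln s)}\le e^{-\mu(s-1)^2}.
\]
The choice $s=1\pm t/\sqrt\mu$ gives $\Prob(|\sqrt X-\sqrt\mu|>t)\le2e^{-t^2}$ for $t>0$, the lower tail being empty when $t\ge\sqrt\mu$. Now integrate against $rt^{r-1}\,dt$.
\end{IEEEproof}

\begin{theorem}\label{cons}
Let $\alpha>0$. If \textbf{A}$(\alpha)$ holds and $k/n\to0$, then $\hat D_{\alpha,n}$ is strongly consistent.
\end{theorem}

\begin{IEEEproof}
Put $r=2\alpha+2$ and $\psi(u)=\phi_\alpha(u^2)^{1/r}$. As $t\to\infty$ we have $\phi_\alpha(t)=o(t^{\alpha+1})$ and $t\phi_\alpha'(t)/\phi_\alpha(t)\to\max\{\alpha,1\}$. Therefore
\[
\psi'(u)=\frac2r\cdot\frac{\psi(u)}{u}\cdot\frac{u^2\phi_\alpha'(u^2)}{\phi_\alpha(u^2)}\longrightarrow0\quad\text{as }u\to\infty ,
\]
and the continuous function $\psi$ is uniformly continuous on $[0,\infty[$. Consequently, for every $\varepsilon>0$ there is $C$ with
\[
|\psi(u)-\psi(v)|^r\le\varepsilon+C|u-v|^r\quad\text{for all }u,v\ge0 .
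\]
By (\ref{div}), $D_\alpha(P,Q)^{1/r}$ is the $L^r(Q)$-norm of the vector with coordinates $\psi(\sqrt{p_j/q_j})$. The triangle inequality and Lemma~\ref{root} give
\begin{align*}
\E\bigl|\hat D_{\alpha,n}^{1/r}&-D_\alpha(P_n,Q_n)^{1/r}\bigr|^r\\
&\le\sum_{j=1}^k q_j\left(\varepsilon+C\,\frac{\E|\sqrt{X_j}-\sqrt{np_j}|^r}{(nq_j)^{r/2}}\right)\\
&\le\varepsilon+CK_r\Bigl(\frac{k}{\varrho n}\Bigr)^{r/2}.
\end{align*}
Since $\varepsilon$ is arbitrary, the left side tends to $0$. Under $\Hyp$ this says that $\E\hat D_{\alpha,n}\to0$. Under the alternative it implies $\hat D_{\alpha,n}\to\Delta_\alpha$ in probability.
\end{IEEEproof}

\section{Bahadur efficiency}

The main result is Theorem~\ref{main}. The three lemmas before it determine the Bahadur functions, with the help of the usual counting bound of the method of types.

Let $T$ be a possible value of $\hat P_n$. The probability of $\{\hat P_n=T\}$ under $\Hyp$ is $e^{-nD_1(T,Q_n)}$ times its probability under $P_n=T$, so it is at most $e^{-nD_1(T,Q_n)}$. There are at most $\binom{n+k}{k}\le(2en/k)^k$ such values $T$. Hence for every $y>0$
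\begin{equation}
\Prob\bigl(\hat D_{1,n}>y\mid\Hyp\bigr)\le e^{-n(y-\delta_n)},\quad\delta_n=\frac kn\ln\frac{2en}{k}.\label{types}
\end{equation}

\begin{lemma}\label{small}
Let $0<\alpha\le1$. Under \textbf{A1}, \textbf{A2} and $k/n\to0$, the sequence $c_\alpha(n)=1$ generates the Bahadur function
\[
g_\alpha(x)=\frac{\ln(1+\alpha(\alpha-1)x)}{\alpha-1}\ \ \text{if }\alpha<1,\qquad g_1(x)=x .
\]
\end{lemma}

\begin{IEEEproof}
Fix $x\in I_\alpha$ and put $y=g_\alpha(x)$. By (\ref{renyi}), $\hat D_{\alpha,n}>x$ is equivalent to $D_\alpha(\hat P_n\Vert Q_n)>y$. Adding cells one at a time, we find a set $A$ with
\[
e^{-y}-q_{\max}\le Q_n(A)<e^{-y}.
\]
Every distribution $P$ supported by $A$ satisfies
\[
D_\alpha(P\Vert Q_n)=D_\alpha\bigl(P\Vert Q_n(\cdot\mid A)\bigr)-\ln Q_n(A)>y .
\]
Together with (\ref{jensen}), this shows that
\[
\{\hat P_n(A)=1\}\subseteq\{\hat D_{\alpha,n}>x\}\subseteq\{\hat D_{1,n}>y\}.
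\]
Thus $Q_n(A)^n\le\err_{\alpha,n}(x)\le e^{-n(y-\delta_n)}$. Since $Q_n(A)\to e^{-y}$ and $\delta_n\to0$, relation (\ref{bah}) follows.
\end{IEEEproof}

For $\alpha>1$ the next inequality takes over the role of (\ref{jensen}).

\begin{lemma}\label{compare}
Let $\alpha>1$, $R>1$ and $q=\min_jq_j$. Then
\[
D_1(P,Q)\le q\,\phi_1(R)\quad\text{implies}\quad D_\alpha(P,Q)\le q\,\phi_\alpha(R).
\]
\end{lemma}

\begin{IEEEproof}
Put $\lambda=\phi_\alpha(R)/\phi_1(R)$ and $h=\lambda\phi_1-\phi_\alpha$. Then $h(1)=h'(1)=h(R)=0$. By Rolle's theorem, the only zero $\tau$ of $h''(t)=(\lambda-t^{\alpha-1})/t$ lies in $]1,R[$. On $[0,\tau]$ the function $h$ is convex with a double zero at $1$, so it is nonnegative there. On $[\tau,R]$ it is concave with nonnegative end values. Hence $\phi_\alpha\le\lambda\phi_1$ on $[0,R]$.

The terms of (\ref{div}) are nonnegative, so $D_1(P,Q)\le q\phi_1(R)$ forces $p_j/q_j\le R$ for every $j$. Therefore $D_\alpha(P,Q)\le\lambda D_1(P,Q)\le q\phi_\alpha(R)$.
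\end{IEEEproof}

\begin{lemma}\label{large}
Let $\alpha>1$. Under \textbf{A1}, \textbf{A2} and $k^{2-1/\alpha}/n\to0$, the sequence
\begin{equation}
c_\alpha(n)=\frac{\alpha\,(1/q_{\min})^{1-1/\alpha}}{\ln(1/q_{\min})}\label{calpha}
\end{equation}
generates the Bahadur function $g_\alpha(x)=(\alpha(\alpha-1)x)^{1/\alpha}$.
\end{lemma}

\begin{IEEEproof}
Fix $x>0$. Let $X$ be the count in a cell of probability $q=q_{\min}$, and define $R>1$ by $q\phi_\alpha(R)=x$. Since $q\to0$, we have $R\sim g_\alpha(x)q^{-1/\alpha}\to\infty$, and so
\begin{equation}
q\phi_1(R)\sim qR\ln R\sim g_\alpha(x)/c_\alpha(n).\label{rate}
\end{equation}
Put $\ell=\lfloor nqR\rfloor+1$. As $nq\to\infty$, we have $\ell\sim nqR=o(n)$. If $X=\ell$, then the term of this cell in $\hat D_{\alpha,n}$ already exceeds $x$. Together with Lemma~\ref{compare}, this shows that
\[
\{X=\ell\}\subseteq\{\hat D_{\alpha,n}>x\}\subseteq\{\hat D_{1,n}>q\phi_1(R)\}.
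\]
Because $\binom n\ell\ge(n/\ell)^\ell$, the first event has probability at least $(nq/\ell)^\ell(1-q)^n$ under $\Hyp$. Applying (\ref{types}) to the last event, we obtain
\[
q\phi_1(R)-\delta_n\le-\frac{\ln\err_{\alpha,n}(x)}{n}\le\frac\ell n\ln\frac{\ell}{nq}-\ln(1-q).
\]
The right side is asymptotic to $qR\ln R$. By (\ref{rate}), it remains to check that $c_\alpha(n)\delta_n\to0$. Let $w=n/k^{2-1/\alpha}\to\infty$. From $k\le1/q<k/\varrho$ and $n/k\le wk$ we get
\[
c_\alpha(n)\delta_n=O\Bigl(\frac{\ln(2ewk)}{w\ln k}\Bigr)\longrightarrow0 .
\]
\end{IEEEproof}

\begin{theorem}\label{main}
Suppose that $0<\alpha_1<\alpha_2$ and that \textbf{A}$(\alpha_1,\alpha_2)$ holds.

(i) If $\alpha_2\le1$ and $k/n\to0$, then
\begin{multline}
\BE\\
=\begin{cases}
\dfrac{\alpha_2-1}{\alpha_1-1}\cdot\dfrac{\ln(1+\alpha_1(\alpha_1-1)\Delta_{\alpha_1})}{\ln(1+\alpha_2(\alpha_2-1)\Delta_{\alpha_2})},&\alpha_2<1,\\[3ex]
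\dfrac{\ln(1+\alpha_1(\alpha_1-1)\Delta_{\alpha_1})}{(\alpha_1-1)\Delta_{1}},&\alpha_2=1,
\end{cases}\label{formula}
\end{multline}
where for $\alpha_2<1$ the logarithms are understood to be finite (otherwise the quotient is undefined, see the Appendix).

(ii) If $\alpha_2>1$ and $k^{2-1/\alpha_2}/n\to0$, then
\[
\BE=\infty
\]
for every matching sequence for which the limit (\ref{BE}) exists. There is such a sequence whenever $q_{\min}$ is nonincreasing in $n$, in particular when the $Q_n$ are uniform.

In both cases the efficiency holds in the strong sense.
\end{theorem}

\begin{IEEEproof}
The growth condition for $\alpha_2$ implies $k/n\to0$ and the condition for $\alpha_1$. So both statistics are strongly consistent by Theorem~\ref{cons}, and Lemmas~\ref{small} and \ref{large} give their Bahadur functions. Moreover $\Delta_{\alpha_i}\in I_{\alpha_i}$ for $i=1,2$. For $\alpha_2<1$ this is the finiteness of the logarithms. For $\alpha_1<1\le\alpha_2$ it holds because $D_{\alpha_1}(P_n\Vert Q_n)$ is bounded, by (\ref{jensen}). For $\alpha_1\ge1$ there is nothing to check. Thus $0<\gamma<\infty$.

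(i) Both generating sequences equal $1$. Hence $m_n=\lceil\gamma n\rceil$ is matching, and every matching sequence gives the efficiency $\gamma$. This is (\ref{formula}).

(ii) Write $c_i=c_{\alpha_i}$, $s(n)=n/c_2(n)$ and $b_n=\gamma n/c_1(n)$, so that (\ref{match}) reads $s(m_n)\sim b_n$. The formulas for $c_1,c_2$ and the bounds $k\le1/q_{\min}<n/\varrho$ show that
\[
c_2(n)\to\infty,\quad s(n)\to\infty,\quad\frac{b_n}{s(n)}=\gamma\,\frac{c_2(n)}{c_1(n)}\to\infty .
\]
The limit (\ref{BE}), if it exists, is therefore infinite as soon as $c_2(m_n)\ge c_2(n)$ for infinitely many $n$. Every matching sequence has this property. Indeed, let $n$ maximize $s$ on the finite set $\{m:c_2(m)\le L\}$. Then $n\to\infty$ as $L\to\infty$. For large $L$ we thus have $s(m_n)>s(n)$, which forces $c_2(m_n)>L\ge c_2(n)$.

Finally let $q_{\min}$ be nonincreasing, so that $c_2$ is eventually nondecreasing. Take for $m_n$ the largest $m$ with $s(m)\le b_n$. For large $n$ we have $m_n\ge n$ and
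\[
s(m_n)\le b_n<s(m_n+1)\le(1+1/m_n)\,s(m_n).
\]
So this sequence is matching, and $c_2(m_n)/c_1(n)\ge c_2(n)/c_1(n)\to\infty$.
\end{IEEEproof}

\begin{example}
Let \textbf{A1} and \textbf{A2} hold with $k=o(n^{2/3})$. For the likelihood ratio and Pearson statistics, Lemmas~\ref{small} and \ref{large} give $-\ln\err_{1,n}(x)\sim nx$ and
\[
-\ln\err_{2,n}(x)\sim n\sqrt{\frac{x\,q_{\min}}{2}}\;\ln\frac1{q_{\min}} .
\]
Pearson's exponent is only $o(n)$, because about $n\sqrt{2xq_{\min}}$ observations in the least probable cell suffice for a false rejection.
\end{example}

\section{Appendix: Relations to previous results}

\paragraph{The statement} Theorem 13 of \cite{HV10} assumes $k\ln n/n\to0$ in part (i). In part (ii) it assumes $k^{2-1/\alpha_2}\ln n/n\to0$ and uniform $Q_n$. It is thus contained in Theorem~\ref{main}. Likewise, Theorem~\ref{cons} contains \cite[Theorem 9]{HV10}, which for $\alpha>2$ requires $k\ln k/n\to0$ and asserts only ordinary consistency.

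The finiteness of the logarithms in (\ref{formula}) is tacit in \cite{HV10}, and it excludes no meaningful case. To see this, put $S_\alpha=\sum p_j^\alpha q_j^{1-\alpha}$, which tends to $1+\alpha(\alpha-1)\Delta_\alpha$. For $\alpha_1<\alpha_2<1$, Jensen's inequality under $Q_n$ and under $P_n$ gives
\[
S_{\alpha_1}\le S_{\alpha_2}^{\alpha_1/\alpha_2},\qquad S_{\alpha_2}\le S_{\alpha_1}^{(1-\alpha_2)/(1-\alpha_1)}.
\]
If one logarithm is infinite, then so is the other, and (\ref{formula}) has the form $\infty/\infty$.

For uniform $Q_n$, the sequence (\ref{calpha}) is $\alpha k^{1-1/\alpha}/\ln k$, as quoted from \cite{HV08} in the Appendix of \cite{HV10}. The factor $\alpha$ is absent from \cite[Lemma 12]{HV10}, which does not affect the efficiencies.

\paragraph{The tools} The bound (\ref{types}) is classical \cite{Cs}. Tail bounds for the square root of a binomial variable, as in Lemma~\ref{root}, go back to Okamoto \cite{Ok}. Lemma~\ref{small} keeps the idea of \cite[Lemma 11]{HV10}, which is to combine (\ref{jensen}) with conditioning on a set of cells. Domination of $\phi_\alpha$ by a multiple of $\phi_1$ under a bound on the likelihood ratio is used by Sason and Verd\'u \cite[Sec.~IV]{SV}. The exponent for $\alpha>1$ in the uniform case, and the role of a single overfull cell, are known from \cite{QR,HV08}. None of these results is assumed above.

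\paragraph{The simplifications} The norm estimate in Theorem~\ref{cons} replaces the four cases of \cite[Theorem 9]{HV10}, its two auxiliary results and its appeal to the extremal method of \cite{HT}. In Lemma~\ref{compare} the bound on the likelihood ratio is supplied by $D_1$ itself, and this replaces the information diagrams of \cite{HV08}. Finally, each lower bound on an error probability comes from one event whose probability is known exactly. There is then no constrained minimization of $D_1$ to solve and no minimizer to approximate by types.

\end{document}
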